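\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{When Unknowability Forces Self-refutation:\\ A Classification of Hereditary Classes of\\ Multi-agent K45 and S5 Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Unknowability Forces Self-refutation}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine when unknowability forces a formula to become false under repeated public announcement. For one agent in S5 it always does, while for several agents it need not. We settle the question for every elementary class of K45 frames, with finitely many agents, that is closed under subframes. Fix a group of agents and a level $r$ of mutual knowledge. Our main result is that all formulas unknowable at that level are eventually self-refuting iff the class contains no \emph{thicket}: a frame in which infinitely many disjoint, arbitrarily long paths begin within $r$ steps (for that group) of every state. If there is no thicket, the number of announcements needed is bounded in terms of the number of proposition letters. If there is one, a fixed Moore sentence, independent of the class, can be truthfully announced forever. For such classes of S5 frames, we deduce that always informativeness and eventual self-refutation coincide iff two kinds of finite configurations are excluded: large trees with boundedly subdivided edges, and large families of long disjoint paths running side by side. Versions with uniform bounds hold for non-elementary classes as well.
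\end{abstract}

\section{Introduction}
The Moore sentence $p\land\lnot\Box p$ has a static defect, namely that it cannot be known, and a dynamic one, namely that announcing it makes it false. Are these the same defect? For one agent in S5 they are, provided that the announcement may be repeated. Holliday \& Icard~\cite[Proposition~5.7]{holliday2010} proved that $\Box\varphi$ is unsatisfiable iff $\varphi$ is always informative iff $\varphi$ is eventually self-refuting. Yamada~\cite{yamadaSources} identified these formulas with the unknowable formulas and with the fixed points of the Moore function $\varphi\mapsto\varphi\land\lnot\Box\varphi$. That paper asked in which other classes of frames the equivalence holds, and expected it to extend to multi-agent S5 with common knowledge in place of $\Box$.

The closest later work is Yamada~\cite{yamadaEventual}. It shows that in multi-agent K45, always informativeness is still a static Moorean condition and eventual self-refutation always has a uniform bound. It also shows, using a tree-shaped model, that the former no longer implies the latter. The papers~\cite{yamadaOperators,yamadaStabilization} compare notions of stabilization and extinction for a given formula, continuing the study of iterated announcements in~\cite{vanbenthem2007,miller2005}. So the equivalence is known to hold in some classes and to fail in others. To our knowledge, no criterion separating the two cases has been given.

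Our main result (Theorem~\ref{main}) gives such a criterion for fully introspective agents. It covers every elementary class of K45 frames closed under subframes, every group of agents, and every finite level of mutual knowledge. Unknowability implies eventual self-refutation iff the class contains no frame of a certain combinatorial kind, which we call a thicket. Moreover, one explicit Moore sentence decides the matter for all formulas, and there is an equivalent finite test by pruning. If eventual self-refutation is replaced by self-refutation within a bounded number of steps, the result extends to non-elementary classes, such as classes of finite frames.

For S5, we then reduce the criterion, taken over all levels, to two finite obstructions (Theorem~\ref{S5}). One is a large tree, which is the mechanism of the counterexample in~\cite{yamadaEventual}. The other, which we call a loom, occurs even in classes without large trees. There is no third mechanism. Related configurations appear in structural graph theory: boundedly subdivided trees underlie tree rank~\cite{gajarsky2024}, and many long disjoint paths occur in the obstructions to bounded shrub-depth~\cite{mahlmann2025}. We use no results from those papers.

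Finally, we determine the elementary subframe-closed S5 classes in which the single-agent equivalence holds unchanged. We also briefly treat formulas containing common knowledge, and one agent without negative introspection.

\section{Unknowability for groups and repeated announcements}
In this section, we fix our terminology. Let $G$ be a nonempty finite set of agents and $\mathbf{Prop}$ a countably infinite set of proposition letters.
\begin{definition}
\emph{Formulas} are given by
\[
\varphi:=p\mid\lnot\varphi\mid\varphi\land\varphi\mid\Box_i\varphi\quad(p\in\mathbf{Prop},\ i\in G).
\]
For nonempty $B\subseteq G$ and $r\geq1$, put $E_B\varphi=\bigwedge_{i\in B}\Box_i\varphi$ and $E_B^{\leq r}\varphi=\varphi\land E_B\varphi\land\cdots\land E_B^r\varphi$.
\end{definition}
Frames $\F=(W,\{R_i\}_{i\in G})$, models, truth and bisimulations are standard (see~\cite{vanditmarsch2008}). A frame is K45 if each $R_i$ is transitive and Euclidean, and S5 if each $R_i$ is an equivalence relation. A \emph{subframe} is the restriction of a frame to a nonempty set of states. A \emph{$B$-step} is a step along some $R_i$ with $i\in B$. The common knowledge operator $C_G$ is the box of the transitive closure of $\bigcup_iR_i$; it is not part of our language unless we say so.

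\begin{definition}
A class $\K$ of frames is \emph{hereditary} iff it is closed under isomorphisms and subframes, and \emph{elementary} iff it is defined by a set of first-order sentences. A \emph{limit} of $\K$ is a frame all of whose finite subframes are in $\K$.
\end{definition}
By the {\L}o\'s--Tarski theorem, an elementary hereditary class has universal axioms, so its limits are exactly its members. Examples are K45 and S5.

For a model $M$ and a formula $\varphi$, let $M_{|\varphi}$ be the restriction of $M$ to the states satisfying $\varphi$, which we allow to be empty. When $\varphi$ is understood, put $M_0=M$ and $M_{t+1}=(M_t)_{|\varphi}$. The \emph{lifetime} $\ell(w)$ of a state is the least $t$ such that $M_t,w\not\models\varphi$, or $\infty$ if there is none. Thus $w$ is in $M_t$ iff $\ell(w)\geq t$.

\begin{definition}
Let $\K$ be a class of frames. In $\K$, a formula $\varphi$ is
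\begin{itemize}
\item \emph{$(B,r)$-unknowable} iff $E_B^{\leq r}\varphi$ is unsatisfiable;
\item \emph{always informative} iff $M,w\models\varphi$ always implies $M_{|\varphi}\neq M$;
\item \emph{eventually self-refuting} iff all lifetimes in all models are finite;
\item \emph{self-refuting within $N$ steps} iff all lifetimes in all models are at most $N$;
\item \emph{boundedly self-refuting} iff it is self-refuting within $N$ steps for some $N$.
\end{itemize}
The \emph{Moore function} for $(B,r)$ is $f_{B,r}(\psi)=\psi\land\lnot E_B^{\leq r}\psi$.
\end{definition}
The dynamic notions come from~\cite{holliday2010}. Unknowability to agent $i$ in the sense of~\cite{yamadaSources} is $(\{i\},1)$-unknowability.

\begin{remark}
Heredity ensures that announcements do not leave the class. Without it, the question degenerates. For example, $p\land\Box\lnot p$ is unknowable in KD45, but its announcement deletes all arrows, after which it stays true forever.
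\end{remark}

We use two standard facts. First, the reduction axioms for announcements give, for each $t$, a formula in the letters of $\varphi$ expressing $\ell(w)\geq t$. Second, states that are bisimilar for the letters of $\varphi$ have the same lifetime, since a bisimulation on $M$ restricts to one on $M_{|\varphi}$. The next lemma adapts observations of~\cite{yamadaSources,yamadaEventual} to our setting.

\begin{lemma}\label{basic}
Let $\K$ be hereditary.
\begin{enumerate}
\item Every $f_{B,r}(\psi)$ is $(B,r)$-unknowable, and $\varphi$ is $(B,r)$-unknowable iff $\varphi\leftrightarrow f_{B,r}(\varphi)$ is valid.
\item Every eventually self-refuting formula is always informative.
\item If $\K$ is elementary, every eventually self-refuting formula is boundedly self-refuting.
\item If $\K$ is elementary, $\varphi$ is always informative iff $\varphi\land C_G\varphi$ is unsatisfiable iff $\varphi$ is $(G,r)$-unknowable for some $r$.
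\end{enumerate}
\end{lemma}
\begin{proof}
(1) $E_B^{\leq r}f_{B,r}(\psi)$ implies both $E_B^{\leq r}\psi$ and its negation. The second claim holds because $E_B^{\leq r}\varphi$ implies $\varphi$. (2) If $M_{|\varphi}=M$, all lifetimes are infinite. (3) Apply compactness to the formulas expressing $\ell(w)\geq t$. (4) By passing to a generated submodel, $\varphi\land C_G\varphi$ is satisfiable iff $\varphi$ holds throughout some model. By compactness, it is satisfiable iff every $E_G^{\leq r}\varphi$ is.
\end{proof}

\section{Unknowability and self-refutation in classes of K45 frames}
Throughout this section, all frames are K45, and $B$ and $r$ are fixed. We say that $v$ is \emph{near} $w$ iff $v$ can be reached from $w$ in at most $r$ $B$-steps (possibly none).

\subsection{Chains, hubs and thickets}
In a K45 frame, $wR_iv$ implies $R_i(v)=R_i(w)$. Hence, for each $i$, any two of the sets $R_i(w)$ are equal or disjoint.

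\begin{definition}
An \emph{$i$-cell} is a nonempty set $R_i(w)$, labelled with the agent $i$. Cells with different labels are distinct. A \emph{$B$-cell} is an $i$-cell with $i\in B$. The \emph{cell graph} of a frame is the directed graph whose vertices are the states and the cells. A state $w$ points to each of its cells $R_i(w)$, and a cell points to each of its members.

A \emph{chain of length $n$} is a directed path $w_0,c_1,w_1,\ldots,c_n,w_n$ in the cell graph, where the $w_j$ are states. Paths have no repeated vertices, and chains are \emph{disjoint} iff they share neither a state nor a cell.
\end{definition}
For S5, this is the incidence graph of the simplicial presentation of the frame (cf.~\cite{goubault2021}). We identify the cell graph of the subframe on $Y$ with the subgraph induced by $Y$ and the cells meeting $Y$.

\begin{definition}
A set $A$ of states is \emph{rich} iff for every $n\geq1$ and every finite set $S$ of vertices, some chain of length $n$ starts in $A$ and avoids $S$. A \emph{hub} is a rich $B$-cell. A frame is a \emph{$(B,r)$-thicket} iff for every state $w$, the set of states near $w$ is rich.
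\end{definition}
Equivalently, $A$ is rich iff pairwise disjoint chains of lengths $1,2,3,\ldots$ start in $A$. No finite set is rich, and if a finite union is rich, then so is one of its parts.

The finite counterpart of this definition is a pruning operation.
\begin{definition}
For $m\geq1$ and $Y\subseteq W$, let $\partial_mY$ be the set of $w\in Y$ such that, in the subframe on $Y$, there are $m$ pairwise disjoint chains of length $m$ starting near $w$. We write $\partial_m^j$ for the $j$-fold iterate of $\partial_m$.
\end{definition}
Note that $Y\subseteq Y'$ implies $\partial_mY\subseteq\partial_mY'$.

\begin{lemma}\label{hub}
In a $(B,r)$-thicket, every state reaches, in at most $r-1$ $B$-steps, a state that points to a hub.
\end{lemma}
\begin{proof}
Let $A_k$ be the set of states reachable from $w$ in at most $k$ $B$-steps, and take the least $k$ such that $A_k$ is rich. Then $1\leq k\leq r$. Choose $n$ and a finite $S$ such that no chain of length $n$ avoiding $S$ starts in $A_{k-1}$. The set $A_k$ is the union of $A_{k-1}$ and the $B$-cells to which states of $A_{k-1}$ point. Call such a cell exceptional if it is in $S$ or some state in $S$ points to it. There are finitely many exceptional cells. It suffices to show that the union of the other cells is not rich, since then an exceptional cell is a hub.

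Suppose that a chain $P$ of length $3n+1$ avoids $S$ and starts in a non-exceptional cell $c$. Take $u\in A_{k-1}$ pointing to $c$; then $u,c\notin S$. Removing $u$ and $c$ from the $6n+3$ vertices of $P$ leaves at most three segments, one of which has at least $2n+1$ vertices. One of $u$ and $c$ points to its first vertex. Prefixing it with $u$, or with $u,c$, gives a directed path from $u$ that avoids $S$. This path begins with a chain of length $n$, a contradiction.
\end{proof}

\begin{lemma}\label{limit}
Let $\K$ be hereditary. If for every $m$ some $\F_m\in\K$, with domain $W_m$, has $\partial_m^mW_m\neq\varnothing$, then some limit of $\K$ is a $(B,r)$-thicket.
\end{lemma}
\begin{proof}
For $w\in W_m$, let $\rho_m(w)$ be the largest $j\leq m$ with $w\in\partial_m^jW_m$. Form the ultraproduct of the $\F_m$ over a nonprincipal ultrafilter $\U$. Let $X$ be the set of its states $[w_m]$ such that $\rho_m(w_m)$ tends to infinity along $\U$. By assumption $X\neq\varnothing$. By {\L}o\'s's theorem, every finite subframe of $X$ embeds into some $\F_m$, so the subframe on $X$ is a limit of $\K$.

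Let $w=[w_m]\in X$, let $n\geq1$, and let $S$ be a finite set of vertices of the cell graph of $X$. Represent each state of $S$ by a sequence, and each cell of $S$ by its agent and a sequence for one of its members. For almost all $m$, this determines a set $S_m$ of at most $|S|$ vertices of the cell graph of $\F_m$. Also, for almost all $m$, we have $m>\max(n,|S|)$ and $\rho_m(w_m)\geq1$. For these $m$, the subframe on $Y_m=\partial_m^{\rho_m(w_m)-1}W_m$ has $m$ disjoint chains of length $m$ starting near $w_m$, and one of them avoids $S_m$. Take its initial part of length $n$, and a sequence of at most $r$ $B$-steps in $Y_m$ from $w_m$ to its first state.

The number of these steps and all the agents involved are constant on a set in $\U$. Two $i$-cells with members $x,x'$ are equal iff $xR_ix'$, which is a first-order condition. So in the ultraproduct we obtain a chain of length $n$ avoiding $S$, and at most $r$ $B$-steps from $w$ to its first state. All states involved are in $X$, since their coordinates are in $Y_m$. Thus, in $X$, the set of states near $w$ is rich.
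\end{proof}

\subsection{Pruning bounds the number of announcements}
The next lemma says that many different types of states require long chains. Its proof is the familiar induction of deleting a vertex and recording it in the colours, as used for tree-depth~\cite{nesetril2012}; see~\cite{ganian2014} for the directed analogue of tree-depth.

\begin{lemma}\label{types}
For all $k,e\geq0$ and $n\geq1$ there is a number $N(k,e,n)$ with the following property. Let $M$ be a model and $S$ a set of at most $e$ vertices of its cell graph. Then the states at which no chain of length $n$ avoiding $S$ starts fall into at most $N(k,e,n)$ bisimilarity classes for any given $k$ letters.
\end{lemma}
\begin{proof}
Consider loopless directed graphs whose vertices are coloured from a fixed set of $q$ colours, with bisimulations preserving colours. Define $g(q,1)=q$ and $g(q,L+1)=q\cdot2^{g(2q,L)}$. We claim that the pointed graphs $(D,v)$ in which every directed path from $v$ has at most $L$ vertices fall into at most $g(q,L)$ bisimilarity classes.

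This is clear for $L=1$. For $L+1$, delete $v$, and add to the colour of each remaining vertex one bit saying whether it points to $v$. In the resulting graph $D^-$, every directed path from a successor $u$ of $v$ has at most $L$ vertices. Record the colour of $v$ and the set of bisimilarity classes of these $(D^-,u)$. There are at most $g(q,L+1)$ records. If $(D_1,v_1)$ and $(D_2,v_2)$ have the same record, then adding $(v_1,v_2)$ to the largest bisimulation between $D_1^-$ and $D_2^-$ gives a bisimulation between $D_1$ and $D_2$. This proves the claim.

Now colour the states of the cell graph by their valuations and the cells by their agents. Delete $S$, and add to the colour of each remaining vertex the set of its successors in $S$. At most $q=(2^k+|G|)2^e$ colours are needed. Bisimilarity in this graph, together with the identity on $S$, is a bisimulation of the coloured cell graph, and so its restriction to states is a bisimulation of $M$. From the states in question outside $S$, every directed path avoiding $S$ has at most $2n$ vertices. Hence $N(k,e,n)=e+g(q,2n)$ suffices.
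\end{proof}

\begin{lemma}\label{upper}
Let $\varphi$ have at most $k$ letters and be $(B,r)$-unknowable in a hereditary class $\K$. Let $M$ be a model on a frame in $\K$ with domain $W$, and put $N=N(k,m(2m+1),m)$. Then $\ell(w)\geq jN$ implies $w\in\partial_m^jW$.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Put $t=jN$, and let $Y$ be the domain of $M_t$, so that $Y\subseteq\partial_m^jW$. Suppose that $\ell(w)\geq t+N$. For $t\leq s\leq t+N$, the model $M_s$ contains $w$ and its frame is in $\K$, so $M_s,w\not\models E_B^{\leq r}\varphi$. Hence some state $v_s$ of lifetime exactly $s$ is near $w$ in $M_s$. In $M_t$, these $N+1$ states are near $w$ and pairwise non-bisimilar.

In $M_t$, take a maximal family of disjoint chains of length $m$ starting near $w$. If it had fewer than $m$ members, its union $S$ would have at most $m(2m+1)$ vertices. By maximality, no chain of length $m$ avoiding $S$ would start at any $v_s$, contradicting Lemma~\ref{types}. Therefore $w\in\partial_mY\subseteq\partial_m^{j+1}W$.
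\end{proof}

\subsection{One Moore sentence for all thickets}
We next show that every thicket supports arbitrarily long runs of one Moore sentence. The idea is to delete chains one state at a time from their far ends, timed so that each relevant hub loses a member in every round. The difficulty is that a state must keep its access to a hub, and this access may pass through chains that are being deleted. We deal with this by computing in advance the finite set of states on which the survival of a given state depends.

\begin{definition}
Using distinct letters $\mathsf{stop},\mathsf{out}_i,\mathsf{in}_i,\mathsf{go}_i,\mathsf{via}_i,\mathsf{hub}_i,\mathsf{mark}_i$, put
\begin{align*}
\psi_1&=\lnot\mathsf{stop}\land\bigwedge_{i\in G}(\mathsf{out}_i\to\Diamond_i\mathsf{in}_i)\land\bigwedge_{i\in B}(\mathsf{hub}_i\to\Diamond_i\mathsf{mark}_i),\\
\psi_{s+1}&=\psi_1\land\bigwedge_{i\in B}\bigl(\mathsf{go}_i\to\Diamond_i(\mathsf{via}_i\land\psi_s)\bigr),\\
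\mu_{B,r}&=f_{B,r}(\psi_r).
\end{align*}
\end{definition}

\begin{lemma}\label{lower}
For every $(B,r)$-thicket and every $m$, there is a model on a finite subframe of it in which some state has lifetime at least $m$ under $\mu_{B,r}$.
\end{lemma}
\begin{proof}
The thicket condition at a state is witnessed by countably many chains and the steps leading to them. Closing one state $w^*$ under such witnesses gives a countable subframe that is a thicket. We work in this subframe, with domain $X$.

\smallskip\noindent\emph{Step 1: routes and chains.}
Let $\delta(w)$ be the least number of $B$-steps from $w$ to a state that points to a hub. By Lemma~\ref{hub}, $\delta(w)\leq r-1$. In each cell $c$, choose a member $e(c)$ minimizing $\delta$. For each $w$, choose a $B$-cell $c(w)$ to which $w$ points, as follows. If $\delta(w)=0$, let $c(w)$ be a hub. If $\delta(w)>0$, let $c(w)$ contain a state with smaller $\delta$, and put $\pi(w)=e(c(w))$.

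Iterating $\pi$ from $w$ leads to a state $\bar w$ with $\delta(\bar w)=0$. Put
\[
\Pi(w)=\{w,\pi(w),\ldots,\bar w\},\qquad h(w)=c(\bar w).
\]
Then $|\Pi(w)|\leq r$, and for $u\in\Pi(w)$ we have $\Pi(u)\subseteq\Pi(w)$ and $h(u)=h(w)$.

For every hub $h$ and $n\geq1$, choose a chain $P(h,n)$ of length $n$ with first state $y(h,n)\in h$. There are countably many pairs $(h,n)$ and hubs are rich, so we can choose these chains one at a time and make all of them pairwise disjoint. If $w$ is a non-final state of a chosen chain, let $\nu(w)$ be its next state. Otherwise $\nu(w)$ is undefined, and terms and conditions involving $\nu(w)$ are to be omitted below.

\smallskip\noindent\emph{Step 2: dependence sets.}
Fix a nonprincipal ultrafilter $\U$ on the positive integers. For states $w$ and hubs $h$, define sets of states by recursion on $t$:
\begin{align*}
D_0(w)&=\varnothing,\\
H_t(h)&=\{x\colon x\in D_t(y(h,n))\text{ for $\U$-almost all }n\},\\
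D_{t+1}(w)&=\Pi(w)\cup H_t(h(w))\cup\bigcup_{u\in\Pi(w)}D_t(\nu(u)).
\end{align*}
Let $b_0=0$ and $b_{t+1}=r+(r+1)b_t$. These sets have the following properties.
\begin{enumerate}
\item[(a)] $|D_t(w)|\leq b_t$ and $|H_t(h)|\leq b_t$.
\item[(b)] $D_t(w)\subseteq D_{t+1}(w)$ and $H_t(h)\subseteq H_{t+1}(h)$.
\item[(c)] If $u\in\Pi(w)$, then $D_t(u)\subseteq D_t(w)$.
\item[(d)] If $x\in D_t(w)$, then $\nu(x)\in D_{t+1}(w)$.
\end{enumerate}
Properties (a) and (b) follow by induction; for (a), note that every finite subset of $H_t(h)$ lies in a single $D_t(y(h,n))$. Property (c) follows from Step 1. Property (d) is vacuous for $t=0$. Assume it for $t$, and let $x\in D_{t+1}(w)$. If $x\in\Pi(w)$, then $\nu(x)\in D_{t+1}(\nu(x))$. If $x\in H_t(h(w))$, then $\nu(x)\in H_{t+1}(h(w))$. If $x\in D_t(\nu(u))$ with $u\in\Pi(w)$, then $\nu(x)\in D_{t+1}(\nu(u))$. In each case $\nu(x)\in D_{t+2}(w)$.

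\smallskip\noindent\emph{Step 3: where deletion starts.}
For $Z\subseteq X$, put $X_t=\{w\colon D_t(w)\cap Z=\varnothing\}$, so that $X=X_0\supseteq X_1\supseteq\cdots$. We construct $Z$ such that $w^*\in X_m$ and, for all hubs $h$ and $t\geq0$,
\begin{equation}\label{timing}
H_t(h)\cap Z=\varnothing\quad\Longrightarrow\quad h\text{ has a member }y_{h,t}\in X_t\setminus X_{t+1}.
\end{equation}
We go through the pairs $(h,t)$ in a sequence, maintaining disjoint finite sets $Z$ and $Q$. Initially $Z=\varnothing$ and $Q=D_m(w^*)$.

If the current $Z$ meets $H_t(h)$, we skip the pair $(h,t)$. Otherwise, since $Z$ is finite, $D_t(y(h,n))\cap Z=\varnothing$ for almost all $n$. For all but finitely many $n$, we have $n\geq b_t$ and $P(h,n)$ avoids $Q$. Choose $n$ with all three properties, and put $y_{h,t}=y(h,n)$. By (a), $P(h,n)$ has a first state $z$ outside $D_t(y_{h,t})$. Then $z\in D_{t+1}(y_{h,t})$, either because $z=y_{h,t}$ or by (d). Add $z$ to $Z$, and add all of $D_t(y_{h,t})$ to $Q$. The two sets remain disjoint.

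The final $Z$, the union over all stages, is disjoint from everything ever put in $Q$. So $w^*\in X_m$, and each chosen $y_{h,t}$ lies in $X_t\setminus X_{t+1}$. If the final $Z$ misses $H_t(h)$, then the pair $(h,t)$ was not skipped. This proves~\eqref{timing}. We call the states $y_{h,t}$ for which the final $Z$ misses $H_t(h)$ the \emph{marks} of $h$.

\smallskip\noindent\emph{Step 4: the valuation.}
Make the letters true exactly as follows.
\begin{itemize}
\item $\mathsf{stop}$ holds on $Z$.
\item If a chosen chain goes from $w$ to $\nu(w)$ through an $i$-cell, then $\mathsf{out}_i$ holds at $w$ and $\mathsf{in}_i$ holds at $\nu(w)$.
\item If $c(w)$ is an $i$-cell, then $w$ satisfies $\mathsf{go}_i$ if $\delta(w)>0$, and $\mathsf{hub}_i$ if $\delta(w)=0$.
\item $\mathsf{via}_i$ holds at $e(c)$ for each $i$-cell $c$.
\item $\mathsf{mark}_i$ holds at the marks of the hubs that are $i$-cells.
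\end{itemize}
Distinct $i$-cells are disjoint, and each cell occurs at most once on the chosen chains. Therefore the only $\mathsf{in}_i$-state in $R_i(w)$ is $\nu(w)$ when $w$ satisfies $\mathsf{out}_i$. Likewise, the only $\mathsf{via}_i$-state in $R_i(w)$ is $\pi(w)$ when $w$ satisfies $\mathsf{go}_i$, and the $\mathsf{mark}_i$-states in $R_i(w)$ are the marks of $h(w)$ when $w$ satisfies $\mathsf{hub}_i$. Now unfold $\psi_r$ along $\Pi(w)$, which has at most $r$ states. For every $Y\subseteq X$ and $w\in Y$, we find that $\psi_r$ holds at $w$ in the submodel on $Y$ iff
\begin{equation}\label{truth}
\Pi(w)\subseteq Y\setminus Z,\quad\nu(u)\in Y\text{ for all }u\in\Pi(w),\quad\text{and }h(w)\text{ has a mark in }Y.
\end{equation}

\smallskip\noindent\emph{Step 5: the finite model.}
We define finite sets $Y_m\subseteq\cdots\subseteq Y_0$, closed under $\pi$, with $Y_t\subseteq X_t$. Let $Y_m=\Pi(w^*)$, which lies in $X_m$ by (c). Suppose that $Y_{t+1}$ is defined, and let $w\in Y_{t+1}$. Since $D_{t+1}(w)$ misses $Z$, the mark $y_{h(w),t}$ exists, and the states $w$, $\nu(w)$ and $y_{h(w),t}$ are in $X_t$. Let $Y_t$ be the closure under $\pi$ of all these states, for $w\in Y_{t+1}$. Then $Y_t\subseteq X_t$ by (c).

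Let $M$ be the submodel on $Y_0$, and let $W_t$ be the domain of $M_t$ under announcements of $\mu_{B,r}$. We show that $Y_t\subseteq W_t\subseteq X_t$ for all $t\leq m$. This is clear for $t=0$. Assume it for some $t<m$.

First suppose that $M_t,w\models\psi_r$. By~\eqref{truth}, $Z$ misses $\Pi(w)$ and each $D_t(\nu(u))$ with $u\in\Pi(w)$. Moreover, some mark $y_{h(w),s}$ lies in $X_t$. It is not in $X_{s+1}$, so $s\geq t$, and $Z$ misses $H_t(h(w))\subseteq H_s(h(w))$. We have shown that
\begin{equation}\label{survive}
M_t,w\models\psi_r\quad\Longrightarrow\quad w\in X_{t+1}.
\end{equation}
In particular, $W_{t+1}\subseteq X_{t+1}$.

Next let $w\in Y_{t+1}$. By the construction of $Y_t$, condition~\eqref{truth} holds for $Y=W_t$, so $M_t,w\models\psi_r$. The state $y_{h(w),t}$ is in $W_t$, and it is near $w$ in $M_t$ by way of $\Pi(w)$. It is not in $X_{t+1}$, so it falsifies $\psi_r$ in $M_t$ by~\eqref{survive}. Thus $M_t,w\models\mu_{B,r}$, which gives $Y_{t+1}\subseteq W_{t+1}$.

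Hence $w^*\in W_m$, that is, $\ell(w^*)\geq m$.
\end{proof}

\subsection{The classification}
We can now put the lemmas together.
\begin{theorem}[Unknowability and self-refutation in K45]\label{main}
Let $\K$ be a hereditary class of K45 frames, $B\subseteq G$ a nonempty group, and $r\geq1$. The following are equivalent, all notions being taken in $\K$.
\begin{enumerate}
\item Every $(B,r)$-unknowable formula is boundedly self-refuting.
\item The Moore sentence $\mu_{B,r}$ is boundedly self-refuting.
\item No limit of $\K$ is a $(B,r)$-thicket.
\item There is an $m$ such that $\partial_m^mW=\varnothing$ for the domain $W$ of every frame in $\K$.
\item For every $k$ there is an $N$ such that every $(B,r)$-unknowable formula with at most $k$ letters is self-refuting within $N$ steps.
\end{enumerate}
If $\K$ is elementary, these are also equivalent to the following.
\begin{enumerate}
\item[6.] Every $(B,r)$-unknowable formula is eventually self-refuting.
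\item[7.] $\mu_{B,r}$ is eventually self-refuting.
\item[8.] No frame in $\K$ is a $(B,r)$-thicket.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$ follows from Lemma~\ref{basic}(1), $(2)\Rightarrow(3)$ from Lemma~\ref{lower}, and $(3)\Rightarrow(4)$ from Lemma~\ref{limit}. Under (4), Lemma~\ref{upper} shows that all lifetimes are less than $m\cdot N(k,m(2m+1),m)$, which gives (5). Clearly $(5)\Rightarrow(1)$. If $\K$ is elementary, Lemma~\ref{basic}(3) gives $(1)\Leftrightarrow(6)$ and $(2)\Leftrightarrow(7)$. Also $(3)\Leftrightarrow(8)$, because the limits of $\K$ are its members.
\end{proof}

\begin{corollary}\label{all}
For an elementary hereditary class $\K$ of K45 frames, the following are equivalent.
\begin{enumerate}
\item The always informative formulas are exactly the eventually self-refuting ones.
\item The eventually self-refuting formulas are closed under uniform substitution.
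\item For every $r$, no frame in $\K$ is a $(G,r)$-thicket.
\end{enumerate}
\end{corollary}
\begin{proof}
$(3)\Rightarrow(1)$ follows from Theorem~\ref{main} and Lemma~\ref{basic}. For $(1)\Rightarrow(2)$, use Lemma~\ref{basic}(4) and note that substitution preserves $(G,r)$-unknowability. For $(2)\Rightarrow(3)$, the formula $f_{G,r}(p)$ is self-refuting within one step and has $\mu_{G,r}$ as an instance, so Theorem~\ref{main} applies.
\end{proof}

\begin{remark}
With one agent, all chains have length at most one, so there are no thickets and we recover the implication of Holliday \& Icard. In that case, $2^k$ announcements suffice for $k$ letters. Condition (5) shows that a bound independent of modal depth exists whenever the implication holds at all.
\end{remark}

\section{Trees and looms in S5}
In this section, all frames are S5 and $B=G$. The cell graph is then symmetric, and we regard it as an undirected graph in which every state has degree $|G|$. Distances are measured by the number of edges.

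\begin{definition}
Let $s,m\geq1$.
\begin{itemize}
\item An \emph{$(s,m)$-tree} is a subgraph of the cell graph obtained from the complete $m$-ary tree of height $m$ by subdividing each edge into a path with at most $s$ edges. The original vertices are its \emph{nodes}.
\item An \emph{$(s,m)$-loom} consists of $m$ pairwise disjoint chains of length $m$, with states $w^j_0,\ldots,w^j_m$ for $1\leq j\leq m$, such that $w^j_k$ and $w^{j'}_k$ are at distance at most $s$ for all $j,j',k$.
\end{itemize}
\end{definition}

\begin{theorem}[The two obstructions in S5]\label{S5}
For a hereditary class $\K$ of S5 frames, the following are equivalent.
\begin{enumerate}
\item For every $r$, every $(G,r)$-unknowable formula is boundedly self-refuting.
\item For every $s$ there is an $m$ such that no frame in $\K$ contains an $(s,m)$-tree or an $(s,m)$-loom.
\end{enumerate}
If $\K$ is elementary, these are also equivalent to the following.
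\begin{enumerate}
\item[3.] For every formula $\varphi$: $\varphi$ is always informative iff $C_G\varphi$ is unsatisfiable iff $\varphi$ is eventually self-refuting.
\end{enumerate}
\end{theorem}
\begin{proof}
In the elementary case, $(1)\Leftrightarrow(3)$ follows from Lemma~\ref{basic} and reflexivity.

$(2)\Rightarrow(1)$. Suppose that (1) fails. By Theorem~\ref{main}, some limit $X$ of $\K$ is a $(G,r)$-thicket for some $r$. Every tree or loom in $X$ already occurs in a finite subframe, which belongs to $\K$. So if $X$ contains $(4r,m)$-looms for all $m$, then (2) fails. Otherwise, fix an $m$ such that $X$ contains no $(4r,m)$-loom, and put $s=2m+2r$. By Lemma~\ref{hub}, we can choose for each state $w$ a path $L(w)$ with at most $2r-1$ edges from $w$ to a hub.

We claim that for every hub $h$ and every finite set $S\ni h$ of vertices, some path with at most $s$ edges leads from $h$ to another hub and meets $S$ only in $h$. Take infinitely many disjoint chains of length $m$ that start in $h$ and avoid $S$. Suppose that $L(w)$ meets $S$ for every state $w$ on them. To the chain with states $w_0,\ldots,w_m$, assign a sequence $(x_0,\ldots,x_m)\in S^{m+1}$ with $x_k$ on $L(w_k)$. Some $m$ chains receive the same sequence. They form a $(4r,m)$-loom, a contradiction. So $L(w)$ avoids $S$ for some state $w$ on one of the chains. The walk from $h$ along this chain to $w$ and then along $L(w)$ has at most $1+2m+(2r-1)=s$ edges, and it contains the required path.

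Start at any hub and apply the claim repeatedly, taking for $S$ all vertices used so far. This builds an $(s,n)$-tree whose nodes are hubs, for every $n$. Hence (2) fails.

$(1)\Rightarrow(2)$. Suppose that (2) fails for $s$. We show that condition (4) of Theorem~\ref{main} fails for $r=s$. Given $m$, take $n>\max(|G|,m(2m+1))$ and a frame in $\K$ containing an $(s,n)$-tree or an $(s,n)$-loom. By the monotonicity of $\partial_m$, it suffices to find nonempty sets $Y_0,\ldots,Y_m$ with $Y_{t+1}\subseteq\partial_mY_t$.

In the case of a tree, all nodes other than leaves are cells, since $n>|G|$. Put $d_t=1+(m-t)(2m+1)\leq n$. Let $Y_t$ be the set of states in the part of the tree extending from the root to the nodes of depth $d_t$. From $w\in Y_{t+1}$, descend fewer than $s$ edges to a node $c$ of depth at most $d_{t+1}$. There are $n\geq m$ paths that descend $2m+1$ further levels from $c$ and are disjoint apart from $c$. After $c$, each of them begins with a chain of length $m$ in $Y_t$. Hence $w\in\partial_mY_t$.

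In the case of a loom, join each pair $w^j_k,w^{j'}_k$ by a path with at most $s$ edges. Let $A_k$ be the set of states on the paths chosen for position $k$. Within $A_k$, every state reaches every $w^j_k$ along at most $2s$ edges, hence in at most $s$ steps. Put $Y_t=\bigcup\{A_k\colon k\leq(m-t)m\}$. If $w\in A_k$ with $k\leq(m-t-1)m$, the parts of the chains from position $k$ to position $k+m$ lie in $Y_t$ and show that $w\in\partial_mY_t$.
\end{proof}

Neither obstruction can be omitted.
\begin{example}
Consider the two-agent S5 frames whose cell graph is a forest. This class contains $(2,m)$-trees for all $m$, so the equivalence fails in it, and therefore in two-agent S5. It contains no $(s,m)$-loom with $m>s$. Indeed, in a forest all paths from one chain to a disjoint chain pass through a single vertex of the first. Both ends of the first chain would be within distance $s$ of this vertex, giving $2m\leq2s$.
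\end{example}

\begin{example}
Consider the S5 frames for Ann, Bob and Carol in which the cells of Ann and Bob have at most two members and Carol's relation is universal. At most one vertex has degree greater than three, so there are no $(s,4)$-trees. However, there are $(2,m)$-looms for all $m$.

The failure can be seen in a variant of the consecutive numbers puzzle (see~\cite{vanditmarsch2008}). Let the states be the disjoint union of $\mathbb{N}$ and $\mathbb{Z}$, with $p$ true at the even numbers. In each part, Ann confuses $2n$ with $2n+1$, and Bob confuses $2n+1$ with $2n+2$. Now announce repeatedly: ``Neither Ann nor Bob knows whether $p$, and Carol does not know that.'' This sentence is unknowable to Carol. Each announcement deletes only the least remaining state of $\mathbb{N}$, so on $\mathbb{Z}$ the sentence stays true forever.
\end{example}

The level $r$ in Theorem~\ref{main} also matters.
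\begin{proposition}\label{levels}
For every $r\geq1$, there is an elementary hereditary class $\K_r$ of two-agent S5 frames in which all $(G,r)$-unknowable formulas are eventually self-refuting, but some $(G,r+1)$-unknowable formula is not.
\end{proposition}
\begin{proof}
Let $\K_r$ consist of the frames in which any two distinct cells with at least three members are at distance at least $4r+2$. Suppose that such a frame is a $(G,r)$-thicket. Take a hub $h$ and a chain $w_0,c_1,\ldots,c_{2r},w_{2r}$ that starts in $h$ and avoids the vertex $h$. Each $c_j$ is within distance $4r$ of $h$, so every vertex of the chain has degree two. Thus all vertices within distance $2r-1$ of $w_r$ lie on the chain, and none is a hub. This contradicts Lemma~\ref{hub}.

On the other hand, take the tree in which every node has infinitely many children, and subdivide each edge into $4r+2$ edges. Regard the vertices at even distance from the root as cells, labelled alternately by the two agents. This is the cell graph of a frame in $\K_r$. Every node is a hub, and every state is within distance $2r+1$ of a node, so the frame is a $(G,r+1)$-thicket. Now apply Theorem~\ref{main}.
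\end{proof}
The two-agent S5 frames with at most one cell of more than two members lie in every $\K_r$. So the equivalence of Theorem~\ref{S5}(3) holds in this class, although it has hubs and arbitrarily long chains. Failure requires a hub near every state of some subframe.

\section{When does the single-agent theorem hold unchanged?}
Before concluding, we return to three more specific directions raised in~\cite{yamadaSources}. The first concerns unknowability to one given agent.

\begin{corollary}\label{oneagent}
Let $\K$ be an elementary hereditary class of S5 frames and $i\in G$. Unknowability to $i$, always informativeness and eventual self-refutation coincide in $\K$ iff both of the following hold:
\begin{enumerate}
\item $R_j\subseteq R_i$ for all $j\in G$ in every frame of $\K$.
\item The lengths of chains in frames of $\K$ are bounded.
\end{enumerate}
\end{corollary}
\begin{proof}
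Under (1), $\Box_i\varphi$ and $C_G\varphi$ are equivalent. Under (2), there are no thickets. So the notions coincide by Lemma~\ref{basic} and Corollary~\ref{all}.

Conversely, suppose that $wR_jv$ but not $wR_iv$ in some frame of $\K$. On the subframe $\{w,v\}$, make $p$ true only at $w$. Then at $w$, agent $i$ knows the always informative formula $p\land\lnot\Box_jp$. So (1) is necessary. Suppose that (1) holds but (2) fails. For every $m$, a sufficiently long chain contains $m$ disjoint chains of length $m$, and all its states lie in one $i$-cell $Y$. For $B=\{i\}$ and $r=1$, we then have $\partial_mY=Y$. By Theorem~\ref{main}, some formula unknowable to $i$ is not eventually self-refuting.
\end{proof}

The second direction allows $C_G$ inside the announced formula. Compactness fails for this language, and we treat only the bounded notion.
\begin{proposition}\label{common}
Let $\K$ be a hereditary class of K45 frames. Every always informative formula of the language with $C_G$ is boundedly self-refuting in $\K$ iff the lengths of chains in frames of $\K$ are bounded.
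\end{proposition}
\begin{proof}
Suppose that there is no chain of length $n$, and let $\varphi$ be always informative with $k$ letters. If some state has lifetime at least $t$, then all of $0,\ldots,t$ occur as lifetimes in its model. The language is bisimulation invariant, so $t<N(k,0,n)$ by Lemma~\ref{types}.

Conversely, take the subframe on the states $w_0,\ldots,w_m$ of a chain, and interpret $\mathsf{out}_i$ and $\mathsf{in}_i$ along it as in Lemma~\ref{lower}. Put $\psi=\bigvee_{i\in G}(\mathsf{out}_i\land\Diamond_i\mathsf{in}_i)$. The formula $\psi\land\lnot C_G\psi$ is always informative, and each announcement of it deletes just the last remaining state. Thus $\ell(w_0)=m$.
\end{proof}

The third direction drops negative introspection. The \emph{depth} of a single-agent transitive frame is the supremum of the lengths of sequences $w_0Rw_1R\cdots Rw_m$ in which $w_{j+1}Rw_j$ never holds. We use Segerberg's theorem~\cite{segerberg1971}: over the transitive frames of depth at most $d$, there are only finitely many non-equivalent formulas in any finite set of letters.

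\begin{proposition}\label{transitive}
In an elementary hereditary class of single-agent transitive frames, unknowability and eventual self-refutation coincide iff the depth of the frames is bounded.
\end{proposition}
\begin{proof}
By transitivity and Lemma~\ref{basic}, eventual self-refutation implies unknowability. Suppose that the depth is bounded and $\varphi$ is unknowable. A state of infinite lifetime would, for every $t$, see a state of lifetime exactly $t$. The formulas expressing $\ell(w)=t$ would then be satisfiable and pairwise incompatible, contradicting Segerberg's theorem.

If the depth is unbounded, take the subframe on a sequence $w_0,\ldots,w_m$ as above, with $p$ true at the even indices. Put $\psi=(p\land\Diamond\lnot p)\lor(\lnot p\land\Diamond p)$. Each announcement of the unknowable formula $\psi\land\lnot\Box\psi$ deletes just the last remaining state. Since $m$ is arbitrary, this formula is not eventually self-refuting by Lemma~\ref{basic}(3).
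\end{proof}
In particular, this Moore sentence is not eventually self-refuting in S4, and hence not in KD4.

\section{Conclusion and future directions}
We classified the elementary hereditary classes of K45 frames in which unknowability, for a given group and level, forces eventual self-refutation. The implication fails exactly in the presence of a thicket, and then it already fails for one fixed Moore sentence. In S5, trees and looms account for every such class in which always informativeness and eventual self-refutation differ.

Several questions remain. The proof of Theorem~\ref{S5} uses symmetry, and we do not have a similarly explicit list of obstructions for K45. For the language with common knowledge, we classified only bounded self-refutation. Finally, our methods rely on the disjointness of cells, so several agents without negative introspection will need a different idea.

\end{document}
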